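\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\bma}{\overline{m}_a}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Multicalibrating All Moments at the Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
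\maketitle

\begin{abstract}
Jung, Lee, Pai, Roth and Vohra showed how to learn predictors of the mean and the first $k$ central moments of a label that are calibrated on a family $\cG$ of overlapping groups. We prove a stronger form of their theorem with nearly optimal sample complexity. From $\tO(\log|\cG|/\alpha^2)$ samples we learn deterministic predictors of \emph{every} central moment. Consider any set $S$ cut out by a group, a range of predicted means and a range of predicted $a$th moments. On $S$ the $a$th moment is correct to within $\alpha/\sqrt{a\Pr[S]}$, plus the width of the range of means. The statistical error therefore falls with the order of the moment, and it depends on $\Pr[S]$ as it would for a set fixed in advance. Even for means, the best earlier deterministic guarantee with square-root scaling used $\alpha^{-4}$ samples. We also obtain matching upper and lower bounds for expected calibration error, uniformly in the order of the moment.
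\end{abstract}

\section{Introduction}

A regression model is more useful if it reports how uncertain it is. For features $x\in\cX$ and labels $y\in[0,1]$ drawn from a distribution $\cP$, one way to do this is to accompany a predicted mean $\bmu(x)$ with predicted central moments $\bma(x)$. Such predictions cannot be checked on a single individual. They can be checked on a \emph{cell}: the members of a group $G$ who received similar predictions. Multicalibration \citep{hkrr} requires mean predictions to pass this check for every $G$ in a family $\cG$. Jung et al.\ \citep{jung} extended the requirement to higher moments.

Their main theorem \citep[Theorem 4.1 and its corollary]{jung} fixes a highest order $k$ and a number $m$ of prediction buckets. It produces deterministic predictors such that, on every cell $S$, the mean is off by at most $\alpha/\cP_\cX(S)$ and the $a$th moment, for $a\le k$, is off by at most
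\begin{equation}\label{eq:old}
\frac{a\alpha+\beta}{\cP_\cX(S)}+\frac am .
\end{equation}
For $\beta=\alpha$, their stated bounds amount to $\tO(k\alpha^{-10}\ln|\cG|)$ samples, which they note can be lowered by reusing data.

The guarantee \eqref{eq:old} is weakest for small cells and for high moments, and these are the cases that matter to a patient from a rare subpopulation who wants to know the risk of an extreme outcome. Suppose $\alpha$ were brought all the way down to $n^{-1/2}$, where $n$ is the sample size. Then \eqref{eq:old} would still say nothing about a cell that holds $\sqrt n$ of the samples, although an average of those samples is accurate to about $n^{-1/4}$.

Our main result, Theorem \ref{thm:main}, uses $\tO(\alpha^{-2}\ln|\cG|)$ samples. It bounds the error of the mean by $\alpha/\sqrt{\cP_\cX(S)}$ and replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\frac{\alpha}{\sqrt{a\,\cP_\cX(S)}}+\frac1m .
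\end{equation}
For the variance, the last term improves to $1/(4m^2)$. The predictors are deterministic, and one run of the algorithm serves all orders $a$ and all bucketings $m$. Table \ref{tab} compares this with earlier results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Statistics & Samples & Error on a cell $S\subseteq G$\\
\midrule
Jung et al.\ \citep{jung} & moments $a\le k$ & $k\alpha^{-10}$ & $a\alpha/\cP_\cX(S)+a/m$\\
Haghtalab et al.\ \citep{hjz} & mean & $\alpha^{-4}$ & $\alpha\sqrt{\cP_\cX(G)}/\cP_\cX(S)$\\
Noarov and Roth \citep{nr26} & mean & $\alpha^{-2}$ & $\alpha/\cP_\cX(S)$\\
\midrule
Theorem \ref{thm:main} & mean & $\alpha^{-2}$ & $\alpha/\sqrt{\cP_\cX(S)}$\\
 & all moments & $\alpha^{-2}$ & $\alpha/\sqrt{a\,\cP_\cX(S)}+1/m$\\
\bottomrule
\end{tabular}
\caption{Guarantees for deterministic predictors. Constants and logarithms, including $\ln|\cG|$, are omitted.}
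\label{tab}
\end{table}

\subsection{Overview of Our Approach and Results}

\subsubsection{Interval Probabilities in Place of Pseudo-Moments}

Jung et al.\ fit each moment to artificial labels $(y-\bmu(x))^a$, and must refit whenever $\bmu$ moves. We learn one label distribution $h(x)$ for each $x$ and read all the moments from it. On each cell, we require that the true and predicted probabilities of every interval of labels have nearly equal \emph{square roots}. Section \ref{sec:moments} shows that the $a$th central moment is $O(1/\sqrt a)$-Lipschitz for this distance. It also shows that pooling distributions whose means differ by at most $w$ changes their average $a$th moment by at most $w$, whatever $a$ is. These facts give the two terms of \eqref{eq:new}.

\subsubsection{An Impediment to Rounding}

To learn a deterministic $h$ we follow the plan of Noarov and Roth \citep{nr26}. They confine the predictions at frequent points to confidence sets, learn a randomized predictor with an online algorithm, and then fix its randomness with one seed for each block of a partition of $\cX$.

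This preserves additive guarantees, but it need not preserve square-root ones. Suppose a point of mass $1/2$ enters a cell with probability $1/2$, with a bias of order $n^{-1/2}$. It can cancel a constant bias on light points of total mass about $n^{-1/2}$. If its seed then sends the heavy point elsewhere, the remaining cell has constant error.

We avoid this by running a copy of each test at every relative accuracy $\eta$, and \emph{switching the copy off} wherever the confidence set already certifies accuracy $\eta$. Heavy points can then no longer hide the errors of light ones. The points that remain have bounded influence at scale $\eta$, so a multiplicative Chernoff bound applies to the rounding. Section \ref{sec:finite} carries this out.

\subsubsection{Optimality and Marginal Prediction Intervals}

Section \ref{sec:opt} shows that our sample size is optimal up to logarithms, already for the guarantee of \citep{jung}. It then considers expected calibration error (ECE), with accuracy $\eps_1$ for the mean and $\eps_2$ for the $a$th moment. For polynomially many groups, the sample complexity is
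\[
\widetilde\Theta\left(\frac1{\eps_1^{3}}+\frac{1}{a^3\eps_1^3\eps_2}\right)\ \text{ if }\eps_1\le\eps_2,
\qquad
\widetilde\Theta\left(\frac{1}{\eps_2^{3}\min\{\eps_1,\sqrt{\eps_2}\}}\right)\ \text{ if }a=2\text{ and }\eps_2\le\eps_1 .
\]
Both upper bounds come from rounding the predictors of Theorem \ref{thm:main}, and both lower bounds allow randomized predictors. In particular, high moments are cheaper than the variance. Also, accuracy $\eps$ for the variance costs $\eps^{-7/2}$ samples when accuracy $\sqrt\eps$ suffices for the mean. Section \ref{sec:intervals} builds prediction intervals that use the best moment separately at each point.

Two limitations remain. Our algorithm enumerates $\cG$, so it does not replace the oracle-efficient variant in \citep{jung}. We also do not determine the ECE sample complexity when $a\ge3$ and $\eps_2<\eps_1$.

\subsection{Additional Related Work}

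Gupta et al.\ \citep{gupta} obtain moment multicalibration at the rate $\alpha^{-2}$ by an online-to-batch conversion. Their predictor is randomized, and their error bound grows with the order and lacks the square-root dependence on the cell. Bounds with that dependence are known for randomized online prediction of means \citep{nrrx}. Haghtalab et al.\ \citep{hjz} give the deterministic result for means in Table \ref{tab}, and for moments they match the oracle complexity of \citep{jung}. Noarov and Roth \citep{nr26} treat any finite family of tests of the mean residual, with additive error. Okoroafor \citep{oko} gives an oracle-efficient counterpart for mean multicalibration.

Collina et al.\ \citep{collina} show that mean ECE has sample complexity $\widetilde\Theta(\eps^{-3})$. Lu et al.\ \citep{lu} study the conditionally identifiable properties that grew out of \citep{nr23}. For a fixed two-level property and a common accuracy $\eps$ they prove the rate $\widetilde\Theta(\eps^{-4})$, attained by a randomized predictor. This corresponds to constant $a$ and $\eps_1=\eps_2$ above. Our lower bounds use the staircase instances and Walsh groups of \citep{collina,collinaonline,lu}. We add the dependence on $a$, the separate accuracies, and an argument that variance calibration by itself forces cells to be narrow in the mean.

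Predicting a whole label distribution in order to calibrate its statistics is an idea of Dwork et al.\ \citep{dwork}. Our weight update is the Prod rule \citep{prod}. Our inner loop finds a randomized forecast by running a no-regret algorithm \citep{zin}, as in \citep{nrrx,fp}.

\section{Preliminaries}\label{sec:prelims}

Let $\cP$ be a distribution on $\cX\times[0,1]$ with marginal $\cP_\cX$, and let $\cG$ be a finite family of at least two subsets of $\cX$. Our predictors depend on $x$ only through its membership vector in $\{0,1\}^{\cG}$. We therefore identify $x$ with this vector, so that $\cX$ is finite and is ordered lexicographically. The algorithm never lists $\cX$. The notation $\tO$ hides factors polylogarithmic in its argument and in the inverse failure probability.

For a distribution $Q$ on $[0,1]$, let $\mu(Q)$ be its mean and let $m_a(Q)=\E_Q(y-\mu(Q))^a$. For a set $S$ of positive mass, $\mu(S)$ and $m_a(S)$ refer to the law of $y$ given $x\in S$. Predictors are functions $\bmu:\cX\to[0,1]$ and $\bma:\cX\to[-1,1]$; odd moments require the negative values. We write $\bmu(S)$ and $\bma(S)$ for their conditional averages on $S$.

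\begin{definition}[Cells]
For $G\in\cG$, $a\ge2$ and intervals $I\subseteq[0,1]$ and $J\subseteq[-1,1]$, the corresponding \emph{cell} is
\[
G(\bmu,\bma,I,J)=\{x\in G:\bmu(x)\in I,\ \bma(x)\in J\}.
\]
A \emph{bucket} is an interval $[\frac{i-1}m,\frac im]$ with $i$ an integer. Cells of zero mass are ignored.
\end{definition}

\begin{definition}[Calibration \citep{jung}]\label{def:cal}
Fix $m$. The predictor $\bmu$ is \emph{$\alpha$-mean multicalibrated} if $|\mu(S)-\bmu(S)|\le\alpha/\cP_\cX(S)$ on each cell for which $I$ is a bucket and $J=[-1,1]$. The pair $(\bmu,\bma)$ is \emph{$(\alpha,\beta,\epsilon)$-mean-conditioned moment multicalibrated} if, on each cell for which $I$ and $J$ are buckets,
\[
|\mu(S)-\bmu(S)|\le\frac{\alpha}{\cP_\cX(S)}+\epsilon
\quad\text{and}\quad
|m_a(S)-\bma(S)|\le\frac{\beta}{\cP_\cX(S)}+\epsilon .
\]
\end{definition}

Our slack for a range of means of width $w$ will be
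\[
\sigma_2(w)=w^2/4,\qquad \sigma_a(w)=w\quad(a\ge3).
\]

\begin{remark}
Even the true conditional moments need some slack. Two equally likely points with deterministic labels at distance $w$ each have variance $0$, but their union has variance $w^2/4$.
\end{remark}

\section{From Interval Probabilities to Moments}\label{sec:moments}

This section involves no sampling. It identifies one condition on a set $S$ that controls all moments on $S$.

\subsection{Stability of Central Moments}

\begin{lemma}\label{lem:size}
Let $y\in[0,1]$ have mean $\mu$, and let $u=\min\{\mu,1-\mu\}$. For every integer $r\ge1$,
\[
\E|y-\mu|^r\le\min\left\{\frac1{r+1},\ 2u(1-u)^r\right\}.
\]
\end{lemma}
\begin{proof}
Convexity in $y$ gives $\E|y-\mu|^r\le u(1-u)^r+(1-u)u^r$, and the second summand is at most the first. For $r=1$ the sum is at most $1/2$. For $r\ge2$, the sum multiplied by $r+1$ is the probability that a $\mathrm{Binomial}(r+1,u)$ variable equals $1$ or $r$.
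\end{proof}

\begin{lemma}\label{lem:pool}
Let $a\ge2$.
\begin{enumerate}
\item If $Q$ is a mixture of distributions $Q_x$ on $[0,1]$ whose means lie in an interval of length $w$, then $|m_a(Q)-\E_x m_a(Q_x)|\le\sigma_a(w)$.
\item If $y,y'\in[0,1]$ are random variables with $0\le y-y'\le w$, then their $a$th central moments differ by at most $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|\cdot|^{a-1}$ is convex, $|U^a-V^a|\le\frac a2|U-V|(|U|^{a-1}+|V|^{a-1})$ for all real $U,V$. For part 1, draw $x$ and then $y\sim Q_x$, and take $U=y-\mu(Q)$ and $V=y-\mu(Q_x)$. For part 2, take $U=y-\E y$ and $V=y'-\E y'$. In both cases $|U-V|\le w$, and Lemma \ref{lem:size} bounds $\E|U|^{a-1}$ and $\E|V|^{a-1}$ by $1/a$. Hence $|\E U^a-\E V^a|\le w$. When $a=2$, the difference in part 1 is the variance of $\mu(Q_x)$, which is at most $w^2/4$.
\end{proof}

For distributions $P,Q$ on $[0,1]$, define $d(P,Q)=\sup_T|\sqrt{P(T)}-\sqrt{Q(T)}|$, where $T$ ranges over intervals.

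\begin{lemma}\label{lem:lip}
Let $d=d(P,Q)$. Then $|\sqrt{\mu(P)}-\sqrt{\mu(Q)}|\le d$, and the same holds with $1-\mu$ in place of $\mu$. For every $a\ge2$,
\[
|m_a(P)-m_a(Q)|\le 11\,d/\sqrt a .
\]
\end{lemma}
\begin{proof}
The function $t\mapsto\sqrt{P(y>t)}$ has norm $\sqrt{\mu(P)}$ in $L_2[0,1]$, so the first claim is the triangle inequality. Lower tails give the claim for $1-\mu$.

For $s\in(0,1)$, let $P_s=sP+(1-s)Q$, $\mu_s=\mu(P_s)$, $u=\min\{\mu_s,1-\mu_s\}$ and $\omega=(s(1-s))^{-1/2}$. By Cauchy--Schwarz, every interval $T$ satisfies
\[
|P(T)-Q(T)|\le d\big(\sqrt{P(T)}+\sqrt{Q(T)}\big)\le d\,\omega\sqrt{P_s(T)} .
\]
Let $\phi:[0,1]\to[0,1]$ be monotone. Integrating over its superlevel sets and using Jensen's inequality gives
\begin{equation}\label{eq:mono}
|\E_P\phi-\E_Q\phi|\le d\,\omega\sqrt{\E_{P_s}\phi}.
\end{equation}
Now differentiate along the path:
\[
\frac{\mathrm d}{\mathrm ds}m_a(P_s)=\int(y-\mu_s)^a\,\mathrm d(P-Q)-a\,m_{a-1}(P_s)\,\big(\mu(P)-\mu(Q)\big).
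\]
Apply \eqref{eq:mono} to $(y-\mu_s)_+^a$ and to $(\mu_s-y)_+^a$. Their expectations under $P_s$ sum to at most $1/a$, so the first term has magnitude at most $d\omega\sqrt{2/a}$.

Applying \eqref{eq:mono} to $y$ or to $1-y$ gives $|\mu(P)-\mu(Q)|\le d\omega\sqrt u$. Using each bound of Lemma \ref{lem:size} once,
\[
\big(a\,m_{a-1}(P_s)\big)^2u\le 2au^2(1-u)^{a-1}=\frac4{a+1}\binom{a+1}2u^2(1-u)^{a-1}\le\frac4a .
\]
So the second term has magnitude at most $2d\omega/\sqrt a$. Finally, $\int_0^1\omega\,\mathrm ds=\pi$ and $\pi(2+\sqrt2)<11$.
\end{proof}

\subsection{Interval Consistency}

Fix $n\ge2$. Let $\cY_n=\{0,\frac1n,\dots,1\}$ and let $\Delta$ be the set of distributions on $\cY_n$. Write $\langle t\rangle$ for $t$ rounded toward zero to a multiple of $1/n$. A \emph{forecaster} is a function $h:\cX\to\Delta$. It induces the deterministic predictors
\begin{equation}\label{eq:induced}
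\bmu(x)=\langle\mu(h(x))\rangle,\qquad\bma(x)=\langle m_a(h(x))\rangle\quad(a\ge2).
\end{equation}
By Lemma \ref{lem:size}, $\bma$ is identically zero when $a\ge n$.

\begin{definition}[Interval Consistency]
A forecaster $h$ is \emph{$\rho$-interval consistent} on $S$ if, for every interval $T$,
\[
\left|\sqrt{\cP(x\in S,\ \langle y\rangle\in T)}-\sqrt{\E[\one\{x\in S\}\,h(x)(T)]}\right|\le\rho .
\]
\end{definition}

\begin{lemma}\label{lem:reduce}
Suppose that $h$ is $\rho$-interval consistent on $S$, where $\rho\ge n^{-1/2}$, and that $\bmu$ maps $S$ into an interval of length $w\le1$. Let $\alpha\ge14\rho$, $\alpha_S=\alpha/\sqrt{\cP_\cX(S)}$ and $u_S=\min\{\bmu(S),1-\bmu(S)\}$. Then for all $a\ge2$,
\[
|\mu(S)-\bmu(S)|\le\alpha_S\min\{1,\sqrt{u_S}+\alpha_S\}
\quad\text{and}\quad
|m_a(S)-\bma(S)|\le\frac{\alpha_S}{\sqrt a}+\sigma_a(w).
\]
\end{lemma}
\begin{proof}
Let $P$ be the law of $\langle y\rangle$ given $x\in S$, let $Q=\E[h(x)\mid x\in S]$, and let $\rho_S=\rho/\sqrt{\cP_\cX(S)}$. By assumption $d(P,Q)\le\rho_S$.

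Both $|\mu(S)-\mu(P)|$ and $|\bmu(S)-\mu(Q)|$ are at most $1/n$, so each rounding moves a square root by at most $\rho_S$. By Lemma \ref{lem:lip}, $|\sqrt{\mu(S)}-\sqrt{\bmu(S)}|\le3\rho_S$. Multiplying by the sum of the two roots gives
\[
|\mu(S)-\bmu(S)|\le3\rho_S\min\big\{2,\ 2\sqrt{\bmu(S)}+3\rho_S\big\}.
\]
The same argument allows $1-\bmu(S)$ under the root, which proves the first claim.

If $a>n$, then $\bma(S)=0$ and $|m_a(S)|\le1/a\le\rho/\sqrt a$. If $a\le n$, consider the sequence
\[
m_a(S),\qquad m_a(P),\qquad m_a(Q),\qquad \E[m_a(h(x))\mid x\in S],\qquad \bma(S).
\]
By Lemmas \ref{lem:pool} and \ref{lem:lip}, the successive differences are at most $1/n$, $11\rho_S/\sqrt a$, $\sigma_a(w)+1/n$ and $1/n$. The third bound holds because the unrounded means lie in an interval of length $\min\{1,w+1/n\}$. Since $1/n\le\rho_S/\sqrt a$, the second claim follows.
\end{proof}

\section{Achieving Moment Multicalibration from a Finite Sample}\label{sec:finite}

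Cells depend on the forecaster, so we describe them by tests that can see the forecast. Until Section \ref{sec:main}, we replace $y$ by $\langle y\rangle$ and treat labels as elements of $\cY_n$. Let $p_x=\cP_\cX(\{x\})$ and let $P_x\in\Delta$ be the law of the label at $x$.

A \emph{test} $f$ maps each pair $(x,q)\in\cX\times\Delta$ to an interval $f(x,q)$ of $\cY_n$, possibly empty. Its true and predicted masses under $h$ are
\[
A_f=\sum_xp_x\,P_x\big(f(x,h(x))\big),\qquad B_f=\sum_xp_x\,h(x)\big(f(x,h(x))\big).
\]
Fix a finite family $\cF$ of tests and $\delta\in(0,1/2)$. We will make $\sqrt{A_f}$ close to $\sqrt{B_f}$ for all $f\in\cF$, using two independent samples of size $n$.

\subsection{Confidence Sets}

Let $\widehat\cP$ be the empirical distribution of the first sample, with marginal masses $\hat p_x$. Put
\[
\kappa=\frac4n\ln\frac{32(2n+1)^4}{\delta}.
\]
Call the first sample \emph{typical} if $|\sqrt{\cP(B)}-\sqrt{\widehat\cP(B)}|\le\sqrt\kappa$ for every product $B$ of an interval of $\cX$ and an interval of $\cY_n$.

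We use the Vapnik--Chervonenkis relative deviation bounds \citep[Theorem 5.1]{bbl}. For a class of sets with growth function $\Gamma$, each of the ratios
\[
\frac{\cP(B)-\widehat\cP(B)}{\sqrt{\cP(B)}}\qquad\text{and}\qquad\frac{\widehat\cP(B)-\cP(B)}{\sqrt{\widehat\cP(B)}}
\]
is at most $2\sqrt{\ln(4\Gamma(2n)/\delta')/n}$ for all $B$ in the class, with probability at least $1-\delta'$. Products of intervals have $\Gamma(2n)\le(2n+1)^4$. Taking $\delta'=\delta/8$ shows that the first sample is typical with probability at least $1-\delta/4$.

Write $e_x(T)=\sqrt{\widehat\cP(\{x\}\times T)}$, and define the confidence set
\[
H_x=\left\{q\in\Delta:\ \big|\sqrt{\hat p_x\,q(T)}-e_x(T)\big|\le2\sqrt\kappa\ \text{ for all intervals }T\right\}.
\]
This is a polytope with $O(n^2)$ constraints. It contains the empirical label law at $x$ if $x$ was sampled, and it equals $\Delta$ otherwise.

We also partition $\cX$ into at most $2n+1$ \emph{blocks}. Each sampled point is a block, and so is each maximal interval of unsampled points, which we call a \emph{gap}. Finally, set
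\[
Z(x,q,T)=p_x\big(P_x(T)-q(T)\big),\qquad W(x,q,T)=p_x\big(P_x(T)+q(T)\big).
\]

\begin{lemma}\label{lem:conf}
Suppose the first sample is typical. Then every gap has mass at most $\kappa$, and $P_x\in H_x$ for every $x$. Moreover, for every $q\in H_x$, interval $T$ and $\eta\in(0,1]$, the quantities $Z=Z(x,q,T)$ and $W=W(x,q,T)$ satisfy:
\begin{enumerate}
\item $Z^2\le32\kappa W$.
\item If $e_x(T)\le7\sqrt\kappa/\eta$, then $W\le164\kappa/\eta^2$.
\item If $e_x(T)>7\sqrt\kappa/\eta$, then $|Z|\le\eta W$.
\end{enumerate}
\end{lemma}
\begin{proof}
A gap has empirical mass zero, and hence true mass at most $\kappa$. Typicality also gives $|\sqrt{p_x}-\sqrt{\hat p_x}|\le\sqrt\kappa$ and $|\sqrt{p_xP_x(T)}-e_x(T)|\le\sqrt\kappa$. It follows that $P_x\in H_x$, and that $|\sqrt{p_xq(T)}-e_x(T)|\le3\sqrt\kappa$ for $q\in H_x$.

The roots $\sqrt{p_xP_x(T)}$ and $\sqrt{p_xq(T)}$ thus differ by at most $4\sqrt\kappa$, and their sum is at most $\sqrt{2W}$. This gives part 1. In part 2, the roots are at most $8\sqrt\kappa/\eta$ and $10\sqrt\kappa/\eta$. In part 3, the first root is at least $6\sqrt\kappa/\eta$, so $32\kappa\le\eta^2W$ and part 1 applies.
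\end{proof}

\subsection{Learning a Deterministic Forecaster}

An \emph{expert} is a triple $j=(f,\eta,\lambda)$ with $f\in\cF$, $\eta\in\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$ and $\lambda\in\{-1,1\}$. Let $\cE$ be the set of experts and let $L=\ln(4e|\cE|/\delta)$. An expert switches its test off in the situation covered by part 3 of Lemma \ref{lem:conf}:
\[
T_j(x,q)=\begin{cases}f(x,q)&\text{if }e_x(f(x,q))\le7\sqrt\kappa/\eta,\\ \emptyset&\text{otherwise.}\end{cases}
\]

\begin{alg}\label{alg}
Let $R=n^3$ and $\zeta=2/n^2$, and let $\Pi_x$ be Euclidean projection onto $H_x$. Let $(x_t,y_t)_{t=1}^n$ be the second sample. Start with $w_j^1=1$ for all $j\in\cE$.
\begin{enumerate}
\item For $t=1,\dots,n$:
\begin{enumerate}
\item Let $\Phi^t=\sum_jw^t_j$, and define
\[
c^t(x,q)=\frac1{4\Phi^t}\sum_jw_j^t\,\eta_j\lambda_j\one_{T_j(x,q)}\in[-\tfrac14,\tfrac14]^{\cY_n}.
\]
\item Define forecasts $q^{t,1}_x,\dots,q^{t,R}_x$ at every $x$, computing them only when needed. The first is the projection of the uniform distribution onto $H_x$, and
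\[
q_x^{t,s+1}=\Pi_x\big(q_x^{t,s}+\zeta\,c^t(x,q_x^{t,s})\big).
\]
\item For each $j$, set $w_j^{t+1}=w_j^t(1+\eta_jg_j^t/4)$, where
\[
g_j^t=\frac{\lambda_j}R\sum_{s=1}^R\Big(\one\{y_t\in T_j(x_t,q^{t,s}_{x_t})\}-q^{t,s}_{x_t}\big(T_j(x_t,q^{t,s}_{x_t})\big)\Big).
\]
\end{enumerate}
\item Independently for each block, draw a uniform pair $(t,s)\in[n]\times[R]$, and set $h(x)=q_x^{t,s}$ for all $x$ in that block. Return $h$.
\end{enumerate}
\end{alg}

The output is a fixed function, described by the first sample, the weights and one pair per block.

We first analyze the average over $(t,s)$. Write $Z_j(x,q)=\lambda_jZ(x,q,T_j(x,q))$ and $W_j(x,q)=W(x,q,T_j(x,q))$, and let
\[
\overline Z_j=\frac1{nR}\sum_{t,s,x}Z_j(x,q_x^{t,s}),\qquad\overline W_j=\frac1{nR}\sum_{t,s,x}W_j(x,q_x^{t,s}).
\]

\begin{lemma}\label{lem:online}
Fix a typical first sample. With probability at least $1-\delta/2$ over the second sample, every expert $j=(f,\eta,\lambda)$ satisfies
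\[
\overline Z_j-\frac\eta2\overline W_j\le\frac{8L}{\eta n}.
\]
\end{lemma}
\begin{proof}
Fix $t$ and $x$, and abbreviate $q^s=q^{t,s}_x$ and $c^s=c^t(x,q^s)$. Since $P_x\in H_x$, projection does not increase the distance to $P_x$. Therefore
\[
\|q^{s+1}-P_x\|^2\le\|q^s-P_x\|^2-2\zeta\,c^s\cdot(P_x-q^s)+\zeta^2(n+1)/16 .
\]
The initial squared distance is at most $2$, so summing over $s$ gives
\[
\frac1R\sum_{s=1}^Rc^s\cdot(P_x-q^s)\le\frac1{\zeta R}+\frac{\zeta(n+1)}{32}\le\frac1n .
\]
Let $\E_t$ denote expectation given the rounds before $t$. Averaged over $x\sim\cP_\cX$, the left side equals $\E_t[\Phi^{t+1}]/\Phi^t-1$. Hence $\E\Phi^{n+1}\le e|\cE|$. By Markov's inequality, with probability at least $1-\delta/4$ we have $w_j^{n+1}\le e^L$ for all $j$.

Next fix $j$ and let $z_t=\eta g_j^t/4\in[-\frac14,\frac14]$. On this range $(1+z)^{-1}\le1-z+2z^2$, so $\E_t[(1+z_t)^{-1}]\le\exp(-\E_t[z_t-2z_t^2])$. It follows that
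\[
\frac1{w_j^{n+1}}\exp\Big(\sum_t\E_t[z_t-2z_t^2]\Big)
\]
has expectation at most $1$. With probability at least $1-\delta/4$, it is at most $e^L$ for all $j$.

On both events, $\sum_t\E_t[z_t-2z_t^2]\le2L$. By definition $\sum_t\E_tg_j^t=n\overline Z_j$. Jensen's inequality and the bound $(\one\{y\in T\}-q(T))^2\le\one\{y\in T\}+q(T)$ give $\sum_t\E_t(g_j^t)^2\le n\overline W_j$. So $n(\frac\eta4\overline Z_j-\frac{\eta^2}8\overline W_j)\le2L$, as claimed.
\end{proof}

\begin{theorem}\label{thm:tests}
With probability at least $1-\delta$, the output of Algorithm \ref{alg} satisfies, for every $f\in\cF$,
\[
\big|\sqrt{A_f}-\sqrt{B_f}\big|\le\rho:=3\sqrt{802\,\kappa L}=O\left(\sqrt{\frac{\ln(n/\delta)\ln(n|\cF|/\delta)}n}\right).
\]
\end{theorem}
\begin{proof}
Fix a typical first sample and a second sample for which the conclusion of Lemma \ref{lem:online} holds. This excludes an event of probability at most $3\delta/4$.

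\medskip\noindent\textbf{Fixing the seeds}:
Fix $j=(f,\eta,\lambda)$. For a block $b$, let $Z_b$ and $W_b$ be the sums of $Z_j(x,h(x))$ and $W_j(x,h(x))$ over $x\in b$. These pairs are independent across blocks, and $\sum_b\E Z_b=\overline Z_j$ and $\sum_b\E W_b=\overline W_j$. For every value of the seed,
\[
Z_b^2\le32\kappa W_b\quad\text{and}\quad W_b\le164\kappa/\eta^2 .
\]
At a sampled point, either both quantities vanish or parts 1 and 2 of Lemma \ref{lem:conf} apply. On a gap, $|Z_b|\le W_b\le2\kappa$.

Let $V_b=Z_b-\eta W_b$ and $\psi=\eta/(800\kappa)$. Then $V_b^2\le2Z_b^2+2\eta^2W_b^2\le400\kappa W_b$, and so $|\psi V_b|\le1$. Using $e^v\le1+v+v^2$ for $|v|\le1$,
\[
\E e^{\psi V_b}\le\exp\big(\psi\,\E V_b+400\kappa\psi^2\,\E W_b\big)=\exp\big(\psi\,\E[Z_b-\tfrac\eta2W_b]\big).
\]
Multiply over blocks, apply Markov's inequality, and take a union bound over $j$. With probability at least $1-\delta/4$, every expert has
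\[
\sum_bV_b\le\frac{8L}{\eta n}+\frac L\psi\le\frac K\eta,\qquad K:=802\kappa L,
\]
where we used $\kappa\ge4/n$.

\medskip\noindent\textbf{Restoring the switched-off points}:
By part 3 of Lemma \ref{lem:conf}, each point at which $j$ is switched off contributes a nonpositive amount to $\lambda(A_f-B_f)-\eta(A_f+B_f)$. The other points contribute $\sum_bV_b$. Using both signs $\lambda$, we get
\[
|A_f-B_f|\le\eta(A_f+B_f)+K/\eta
\]
for every $\eta$ in the grid.

\medskip\noindent\textbf{Choosing the scale}:
If $A_f+B_f\le K$, the theorem is immediate. Otherwise $\eta^*=\sqrt{K/(A_f+B_f)}$ lies in $[1/n,1]$, and the grid contains some $\eta\in[\eta^*/2,\eta^*]$. For this $\eta$ we obtain $|A_f-B_f|\le3\sqrt{K(A_f+B_f)}$. Divide by $\sqrt{A_f}+\sqrt{B_f}\ge\sqrt{A_f+B_f}$.
\end{proof}

\subsection{Sample Complexity and Runtime Guarantees}\label{sec:main}

We return to labels in $[0,1]$. Running time counts exact arithmetic operations, group membership queries, and the projections $\Pi_x$, which are convex quadratic programs of polynomial size.

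\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $n\ge2$, $\delta\in(0,1/2)$ and
\[
\alpha=C\sqrt{\frac{\ln(n/\delta)\,\ln(n|\cG|/\delta)}n}.
\]
There is an algorithm that draws $2n$ samples from an arbitrary $\cP$ and outputs deterministic predictors $\bmu$ and $(\bma)_{a\ge2}$ with the guarantees below. With probability at least $1-\delta$, the first two hold simultaneously for all $a\ge2$, all $G\in\cG$ and all intervals $I,J$, where $S=G(\bmu,\bma,I,J)$.
\begin{enumerate}
\item \textbf{Mean multicalibration}: With $u_S=\min\{\bmu(S),1-\bmu(S)\}$,
\[
|\mu(S)-\bmu(S)|\le\min\left\{\frac\alpha{\sqrt{\cP_\cX(S)}},\ \ \alpha\sqrt{\frac{u_S}{\cP_\cX(S)}}+\frac{\alpha^2}{\cP_\cX(S)}\right\}.
\]
\item \textbf{Mean-conditioned moment multicalibration}: With $|I|$ the length of $I$,
\[
|m_a(S)-\bma(S)|\le\frac\alpha{\sqrt{a\,\cP_\cX(S)}}+\sigma_a(|I|).
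\]
\item \textbf{Running time}: Training, and evaluating any of the predictors at a point, take time polynomial in $n$ and $|\cG|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take any $G\in\cG$, any $2\le a\le n$, any intervals $I,J$ of the grid $\frac1n\mathbb Z\cap[-1,1]$, and any interval $T$ of $\cY_n$. Include in $\cF$ the test
\[
f(x,q)=\begin{cases}T&\text{if }x\in G,\ \langle\mu(q)\rangle\in I\text{ and }\langle m_a(q)\rangle\in J,\\ \emptyset&\text{otherwise.}\end{cases}
\]
There are $O(|\cG|n^7)$ such tests. Run Algorithm \ref{alg} and output the predictors \eqref{eq:induced}.

These predictors take values in the grid, and $\bma=0$ for $a\ge n$. So every nonempty cell, of any order and with any real endpoints, equals one of the cells used to define $\cF$. By Theorem \ref{thm:tests}, $h$ is $\rho$-interval consistent on all of them, and $\rho\ge n^{-1/2}$. Lemma \ref{lem:reduce} gives parts 1 and 2.

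Training takes $nR$ gradient steps, and evaluation takes at most $R$. Each step uses one pass over $\cE$ and one projection. This gives part 3.
\end{proof}

We now restate the result in the terms of Definition \ref{def:cal}. The corresponding parameters in \citep{jung} are $(\alpha,\,a\alpha+\beta,\,a/m)$, for $a\le k$ and a single $m$.

\begin{corollary}\label{cor:main}
Let $\alpha\in(0,1)$. Each of the following can be achieved by deterministic predictors with probability at least $1-\delta$.
\begin{enumerate}
\item With $\tO(\ln|\cG|/\alpha^2)$ samples: for all $m\ge1$ and $a\ge2$, $\bmu$ is $\alpha$-mean multicalibrated and $(\bmu,\bma)$ is $(\alpha,\,\alpha/\sqrt a,\,\sigma_a(1/m))$-mean-conditioned moment multicalibrated.
\item For a given $m$, with $\tO(m\ln|\cG|/\alpha)$ samples: for all $a\ge2$, $(\bmu,\bma)$ is $(\alpha,\,\alpha/a,\,2/m)$-mean-conditioned moment multicalibrated.
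\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 uses $\sqrt{\cP_\cX(S)}\ge\cP_\cX(S)$. For part 2, apply Theorem \ref{thm:main} with accuracy $\sqrt{\alpha/m}$. Then use $\sqrt{\alpha/(map)}\le\alpha/(ap)+1/m$ with $p=\cP_\cX(S)$, taking $a=1$ for the mean.
\end{proof}

\section{Optimality}\label{sec:opt}

The proofs for this section are in Appendix \ref{app}. A standard argument shows that part 1 of Corollary \ref{cor:main} has the right sample size. Some restriction on $m$ is needed, because a predictor can spread its values over very narrow buckets until its cells are too light to be constrained.

\begin{proposition}\label{prop:lb}
Suppose $\alpha m(1+\ln m)\le1/800$, and let $\cG$ consist of all subsets of a finite set. Any learner that, for every $\cP$, outputs an $\alpha$-mean multicalibrated predictor with probability at least $2/3$ needs $\Omega(\ln|\cG|/\alpha^2)$ samples.
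\end{proposition}

Expected calibration error sums over cells, and so is not helped by such spreading. Consider a possibly randomized predictor that outputs a pair $z=(z_1,z_2)$ from a finite set. Let $S_{G,z}$ be the event that $x\in G$ and the prediction is $z$. Define
\[
\mathrm{Err}_1=\max_{G\in\cG}\sum_z\Pr[S_{G,z}]\,|\mu(S_{G,z})-z_1|,\qquad
\mathrm{Err}_2=\max_{G\in\cG}\sum_z\Pr[S_{G,z}]\,|m_a(S_{G,z})-z_2| .
\]
As in \citep{jung}, the moment of a cell is centered at the true mean of that cell.

For $\eps_1,\eps_2\in(0,1]$, put $\eps=\min\{\eps_1,\eps_2\}$. Let $N_a(\eps_1,\eps_2)$ be the least sample size at which a learner can achieve $\mathrm{Err}_1\le\eps_1$ and $\mathrm{Err}_2\le\eps_2$ with probability at least $2/3$, for every $\cP$ and every family of at most $\eps^{-2}$ groups.

\begin{theorem}\label{thm:ece}
Let $\eps$ be below a sufficiently small absolute constant. The following hold up to factors polylogarithmic in $1/\eps$ and independent of $a$. The upper bounds are attained by deterministic predictors.
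\begin{enumerate}
\item \textbf{All orders}: If $\eps_1\le\eps_2$ and $a\ge2$, then
\[
N_a(\eps_1,\eps_2)=\widetilde\Theta\left(\frac1{\eps_1^3}+\frac1{a^3\eps_1^3\eps_2}\right).
\]
\item \textbf{Variance}: If $\eps_2\le\eps_1$, then
\[
N_2(\eps_1,\eps_2)=\widetilde\Theta\left(\frac1{\eps_2^3\min\{\eps_1,\sqrt{\eps_2}\}}\right).
\]
\end{enumerate}
\end{theorem}

\section{Marginal Prediction Intervals}\label{sec:intervals}

Jung et al.\ \citep{jung} derive Chebyshev intervals from a single even moment, and ask how several moments might be combined. With our forecaster, each point can use whichever moment gives it the shortest interval. This relies on extra tests, so it bypasses their set-cover formulation and does not solve it. Multivalid intervals can also be obtained through quantiles \citep{gupta,batch}.

Fix $\xi\in(0,1)$, and define
\[
r(q)=\min_{2\le a\le n,\ a\text{ even}}\left(\frac{m_a(q)}\xi\right)^{1/a},\qquad
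\mathcal I(x)=\Big[\mu(h(x))-r(h(x)),\ \mu(h(x))+r(h(x))+\tfrac1n\Big].
\]

\begin{theorem}
After increasing $C$, the algorithm of Theorem \ref{thm:main} can also ensure that every cell $S$ satisfies
\[
\cP[y\notin\mathcal I(x)\mid x\in S]\le\left(\sqrt\xi+\frac\alpha{\sqrt{\cP_\cX(S)}}\right)^2 .
\]
\end{theorem}
\begin{proof}
For each choice of $G,a,I,J$ in the proof of Theorem \ref{thm:main}, add two tests $f_-$ and $f_+$. In place of $T$, they return the labels below $\mu(q)-r(q)$ and the labels above $\mu(q)+r(q)$. Markov's inequality under each $h(x)$ gives $B_{f_-}+B_{f_+}\le\xi\,\cP_\cX(S)$. If $y\notin\mathcal I(x)$, then $\langle y\rangle$ lies in one of the two tails. By Theorem \ref{thm:tests} and the triangle inequality in $\mathbb R^2$,
\[
\sqrt{\cP(x\in S,\ y\notin\mathcal I(x))}\le\sqrt{A_{f_-}+A_{f_+}}\le\sqrt{\xi\,\cP_\cX(S)}+\sqrt2\,\rho .\qedhere
\]
\end{proof}

In particular, $\tO(\ln|\cG|/(\gamma\xi))$ samples give miscoverage at most $2\xi$ on every cell of mass at least $\gamma$.

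\begin{thebibliography}{99}
\small

\bibitem{bbl} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem{prod} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem{collina} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem{collinaonline} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

\bibitem{dwork} C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Beyond Bernoulli: generating random outcomes that cannot be distinguished from nature. In \emph{ALT}, 2022.

\bibitem{fp} G.~Farina and J.~C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

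\bibitem{gupta} V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: means, moments, and prediction intervals. In \emph{ITCS}, 2022.

\bibitem{hjz} N.~Haghtalab, M.~I. Jordan, and E.~Zhao. A unifying perspective on multicalibration: game dynamics for multi-objective learning. arXiv:2302.10863, 2023.

\bibitem{hkrr} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem{jung} C.~Jung, C.~Lee, M.~M. Pai, A.~Roth, and R.~Vohra. Moment multicalibration for uncertainty estimation. arXiv:2008.08037, 2020. Also in \emph{COLT}, 2021.

\bibitem{batch} C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Batch multivalid conformal prediction. In \emph{ICLR}, 2023.

\bibitem{lu} J.~Lu, K.~Balasubramanian, A.~Podkopaev, and S.~P. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.

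\bibitem{nrrx} G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. In \emph{ICML}, 2025.

\bibitem{nr23} G.~Noarov and A.~Roth. The statistical scope of multicalibration. In \emph{ICML}, 2023.

\bibitem{nr26} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem{oko} P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

\bibitem{zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Details and Proofs from Section \ref{sec:opt}}\label{app}

\subsection{The Upper Bounds in Theorem \ref{thm:ece}}

Apply Theorem \ref{thm:main} with $\delta=1/3$. Partition $[0,1]$ into intervals of length $w_1$ and $[-1,1]$ into intervals of length $w_2$. Predict the midpoints of the intervals that contain $\bmu(x)$ and $\bma(x)$. The events $S_{G,z}$ are then disjoint cells. If a group has $M\le2/(w_1w_2)$ nonempty cells, Cauchy--Schwarz bounds its two errors by
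\begin{equation}\label{eq:ece}
w_1+\min\Big\{\alpha\sqrt M,\ \alpha\sqrt{\textstyle\sum_Su_S}+M\alpha^2\Big\}
\qquad\text{and}\qquad
w_2+\sigma_a(w_1)+\alpha\sqrt{M/a}.
\end{equation}
In both parts we take $w_2=1/\lceil4/\eps_2\rceil$.

For part 2, take $w_1=1/\lceil4/\min\{\eps_1,\sqrt{\eps_2}\}\rceil$ and $\alpha=\eps_2\sqrt{w_1w_2}/4$. Both errors meet their targets, and $\tO(\alpha^{-2})$ is the claimed sample size.

For part 1, take $w_1=1/\lceil4/\eps_1\rceil$ and $n\ge1/w_1$. We claim that $M\eps_1$, $M/a$ and $\sum_Su_S$ are all bounded by some
\[
U=O\left(\frac1{w_1}+\frac{\ln^2(1/w_2)}{a^3w_1w_2}\right).
\]
For $M\eps_1$ this follows from $w_1\le w_2$. If $aw_2\ge1$, then $|\bma|\le1/a\le w_2$, so $M=O(1/w_1)$ and the claim holds.

Otherwise let $u_0=\ln(1/w_2)/a$, so that $u_0\ge1/a\ge w_1$. Consider a mean interval at distance at least $u_0+w_1$ from $\{0,1\}$. On it, Lemma \ref{lem:size} gives $|\bma|\le e^{-au_0}=w_2$, so it carries $O(1)$ cells. There are $O(u_0/w_1)$ other mean intervals. Each carries $O(1/(aw_2))$ cells, and these have $u_S\le3u_0$. Summing proves the claim.

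With $\alpha=\eps_1/(4\sqrt U)$, both errors in \eqref{eq:ece} meet their targets. The sample size is $\tO(U/\eps_1^2)$. \qed

\subsection{Tools for the Lower Bounds}

The first tool is a form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $x$ be uniform on $K$ points. Suppose the label law at $x$ is selected by a hidden bit $\theta_x$, and that the two choices have KL divergence at most $D$. Suppose that for every $\theta$, with probability at least $2/3$, a learner outputs a possibly randomized rule that guesses $\theta_x$ at a random $x$ with error probability at most $0.02$. Then the learner uses more than $K/(50D)$ samples.
\end{lemma}
\begin{proof}
Flipping one bit changes the law of $n$ samples by at most $nD/K$ in KL divergence. If this is at most $1/50$, Pinsker's inequality bounds the total variation distance by $0.1$. For uniform $\theta$, every guess is then wrong with probability at least $0.45$, which exceeds $1/3+0.02$.
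\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lb}]
Let $x$ be uniform on the $K=\log_2|\cG|$ points. Let $c\in[\frac14,\frac34]$ be the center of a bucket, and let $\tau=200\alpha\le1/(4m)$. Give each point a Bernoulli label with mean $c\pm\tau$, according to its bit. These means lie in $[\frac18,\frac78]$, so $D=O(\alpha^2)$.

Consider an $\alpha$-mean multicalibrated predictor. In a bucket $i\ge1$ steps from the central one, all predictions err in the same direction by at least $i/(4m)$. That bucket therefore has mass at most $4\alpha m/i$, and the noncentral buckets have total mass at most $8\alpha m(1+\ln m)\le0.01$.

The overpredicted points form a group, and so do the underpredicted points. Hence the central bucket contributes at most $2\alpha$ to $\E|\bmu(x)-\mu(x)|$, and its points with error at least $\tau$ have mass at most $0.01$. At all other points of the central bucket, the sign of $\bmu(x)-c$ reveals $\theta_x$. Apply Lemma \ref{lem:assouad}.
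\end{proof}

The second tool is a family of label laws in which the mean and the $a$th moment vary independently on the scale $1/a$.

\begin{lemma}\label{lem:family}
Let $a\ge2$, $\mu_0=1/(8a)$ and $\ell=1/(400a)$. There are a number $v_0$ and laws $Q_{\mu,v}$, for $\mu\in[\mu_0,\mu_0+\ell]$ and $v\in[v_0,v_0+\ell]$, such that $Q_{\mu,v}$ has mean $\mu$ and $a$th central moment $v$, and
\[
\mathrm{KL}(Q_{\mu,v}\,\|\,Q_{\mu',v'})=O\big(a(|\mu-\mu'|+|v-v'|)^2\big).
\]
The implied constant is absolute.
\end{lemma}
\begin{proof}
Put masses $1-2\mu+s$, $2(\mu-s)$ and $s$ on $0$, $\frac12$ and $1$, where $|s-s_0|\le9\ell$ and $s_0=1/(16a)$. Each mass is at least $1/(25a)$, and the mean is $\mu\le1/(4a)$. The $a$th central moment $F(\mu,s)$ satisfies
\[
\partial_sF=(1-\mu)^a-2(\tfrac12-\mu)^a+(-\mu)^a,\qquad
\partial_\mu F=2(\tfrac12-\mu)^a-2(-\mu)^a-a\,m_{a-1}.
\]
For $a=2$ we have $\partial_sF=\frac12$. For $a\ge3$ we have $\partial_sF\ge\frac34-\frac14-12^{-3}\ge\frac13$. By Lemma \ref{lem:size}, $|\partial_\mu F|\le2$.

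Let $v_0=F(\mu_0,s_0)$. Then $|F(\mu,s_0)-v|\le3\ell$, so the equation $F(\mu,s)=v$ has a unique solution $s$ in the allowed range. Two such solutions satisfy $|s-s'|\le3|v-v'|+6|\mu-\mu'|$. The claim follows because the KL divergence is at most the $\chi^2$ divergence.
\end{proof}

The third tool is the Walsh group family, used in the same way in \citep{lu}. Let $K_1,K_2\le1/(2\eps)$ be powers of two. Let $x=(i,j)$ be uniform on $\{0,\dots,K_1-1\}\times\{0,\dots,K_2-1\}$; we call $i$ the column and $j$ the row. A \emph{character} $\chi$ is the $\pm1$-valued parity of a subset of the binary digits of $i$ and $j$. Let $\cG$ consist of all sets $\{\chi=1\}$ and $\{\chi=-1\}$. This family contains $\cX$, is closed under complements, and has size at most $\eps^{-2}$.

A \emph{box} is a product of two intervals. We write $b(G)=\sum_{x\in G}b(x)$ and $\Lambda=4(1+\log_2(1/\eps))^2$.

\begin{lemma}\label{lem:box}
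Let finitely many functions $b_z:\cX\to\mathbb R$ satisfy $\sum_z|b_z(G)|\le\beta$ for all $G\in\cG$. For each $z$, let $U_z$ be a union of two boxes, on each of which $b_z$ does not change sign. Then $\sum_z\sum_{x\in U_z}|b_z(x)|\le\Lambda\beta$.
\end{lemma}
\begin{proof}
First consider one coordinate with $p$ digits, numbered from the most significant. There are $2^{l-1}$ characters whose last digit is the $l$th. Their partial sums have magnitude at most $2^{p-l}$. So each has a coefficient of magnitude at most $2^{1-l}$ in the expansion of the indicator of any interval. Together with the constant character, these bounds sum to $p+1$.

Taking products, there are numbers $\nu(\chi)$ with sum at most $\Lambda/4$ that bound the coefficients of every box. For any boxes $B_z$,
\[
\sum_z|b_z(B_z)|\le\sum_\chi\nu(\chi)\sum_z\big|b_z(\{\chi=1\})-b_z(\{\chi=-1\})\big|\le\Lambda\beta/2 .
\]
Apply this to each of the two boxes.
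\end{proof}

\subsection{The Lower Bounds in Theorem \ref{thm:ece}}

We use the domain and groups just described. The label law at $x$ is $Q_{\mu(x),v(x)}$, with parameters that depend on a bit $\theta_x\in\{0,1\}$. Fix a predictor with $\mathrm{Err}_1\le\eps_1$ and $\mathrm{Err}_2\le\eps_2$. Let $\pi_z(x)$ be the probability of drawing $x$ and predicting $z$. In each part we use the predictor to guess $\theta_x$ with error probability at most $0.02$.

\medskip\noindent\textbf{All orders}:
Collina et al.\ \citep{collina} prove that mean ECE at most $\eps$ with probability $2/3$ requires $\widetilde\Omega(\eps^{-3})$ samples, even for randomized predictors and polylogarithmically many binary groups. Forgetting $z_2$ cannot increase $\mathrm{Err}_1$, so this gives the first term.

For the second term, let
\[
\tau=200\Lambda\eps_1,\qquad\tau'=200\Lambda(\eps_2+2\tau)=O(\Lambda^2\eps_2).
\]
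If $\tau'>\ell$, then $1/(a^3\eps_2)=O(\Lambda^2)$ and the first term suffices. Otherwise let $K_1$ and $K_2$ be the largest powers of two with $2K_1\tau\le\ell$ and $K_2\tau'\le\ell$. Set
\[
\mu(x)=\mu_0+(2i+\theta_x)\tau,\qquad v(x)=v_0+j\tau' .
\]

We first locate the mean roughly. The functions $b_z(x)=\pi_z(x)(\mu(x)-z_1)$ satisfy the hypothesis of Lemma \ref{lem:box} with $\beta=\eps_1$. For each $z$, the domain splits into two boxes of constant sign and at most one further column, on which $|\mu(x)-z_1|\le\tau$. Hence
\[
\E|\mu(x)-z_1|\le\Lambda\eps_1+\tau\le2\tau .
\]

Next we locate the row. All means lie in $[0,1/(4a)]$. For $c$ in this range, the derivative of $c\mapsto\E[(y-c)^a\mid x]$ has magnitude at most $a\,\E[|y-c|\mid x]\le a(\mu(x)+c)\le1/2$. So for $S=S_{G,z}$,
\[
\big|m_a(S)-\E[v(x)\mid S]\big|\le\tfrac12\E\big[|\mu(x)-\mu(S)|\ \big|\ S\big]\le\E\big[|\mu(x)-z_1|\ \big|\ S\big].
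\]
The functions $\pi_z(x)(v(x)-z_2)$ therefore satisfy the hypothesis of Lemma \ref{lem:box} with $\beta=\eps_2+2\tau$. It follows that $\E|v(x)-z_2|\le\tau'/200$. Let $j(z)$ be the row whose moment is nearest to $z_2$. By Markov's inequality, $x$ lies in row $j(z)$ with probability at least $0.99$.

Within a row, $\mu(x)$ increases with $i$. Applying Lemma \ref{lem:box} to $b_z$ on row $j(z)$ gives
\[
\E\big[\one\{j=j(z)\}\,|\mu(x)-z_1|\big]\le\Lambda\eps_1=\tau/200 .
\]
So $|\mu(x)-z_1|<\tau/2$ with probability at least $0.98$, and in that case $z_1$ determines $\theta_x$. By Lemmas \ref{lem:assouad} and \ref{lem:family}, the sample size is
\[
\Omega\left(\frac{K_1K_2}{a\tau^2}\right)=\Omega\left(\frac1{a^3\tau^3\tau'}\right)=\widetilde\Omega\left(\frac1{a^3\eps_1^3\eps_2}\right).
\]

\medskip\noindent\textbf{Variance}:
Let $a=2$ and $w=\min\{\eps_1,\sqrt{\eps_2}\}$. Put $\tau=800\Lambda\eps_2$ and $\tau'=400\Lambda w$. Let $K_1$ and $K_2$ be the largest powers of two with $K_1\tau'\le\ell$ and $2K_2\tau\le\ell$; these exist when $\eps$ is small. This time the bits are hidden in the variance:
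\[
\mu(x)=\mu_0+i\tau',\qquad v(x)=v_0+(2j+\theta_x)\tau .
\]
Let $c_z=\mu(S_{\cX,z})$. The means do not depend on $\theta$, so $c_z$ can be computed from the predictor.

For $G\in\cG$, the law of total variance gives
\[
\sum_{G'}\pi_z(G')\big(\mu(S_{G',z})-c_z\big)^2
=\pi_z(\cX)\big(m_2(S_{\cX,z})-z_2\big)-\sum_{G'}\pi_z(G')\big(m_2(S_{G',z})-z_2\big),
\]
where $G'$ ranges over $G$ and its complement. Summing over $z$, we obtain
\begin{equation}\label{eq:between}
\sum_z\pi_z(G)\big(\mu(S_{G,z})-c_z\big)^2\le3\eps_2 .
\end{equation}

We first locate the column. Let $b_z(x)=\pi_z(x)(\mu(x)-c_z)$. By \eqref{eq:between} and Cauchy--Schwarz, $\sum_z|b_z(G)|\le\sqrt{3\eps_2}$. Mean calibration on $G$ and on $\cX$ bounds the same sum by $2\eps_1$. So Lemma \ref{lem:box} applies with $\beta=2w$, and gives $\E|\mu(x)-c_z|\le\tau'/200$. Let $i(z)$ be the column whose mean is nearest to $c_z$. Then $x$ lies in column $i(z)$ with probability at least $0.99$.

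Now define the estimate $\hat v(x,z)=z_2-(\mu(x)-c_z)^2$, and let $b'_z(x)=\pi_z(x)(v(x)-\hat v(x,z))$. Then
\[
b'_z(G)=\pi_z(G)\Big(m_2(S_{G,z})-z_2+\big(\mu(S_{G,z})-c_z\big)^2\Big).
\]
By \eqref{eq:between}, $\sum_z|b'_z(G)|\le4\eps_2$. Within column $i(z)$, the estimate $\hat v$ is constant and $v(x)$ increases with $j$. Lemma \ref{lem:box} gives
\[
\E\big[\one\{i=i(z)\}\,|v(x)-\hat v(x,z)|\big]\le4\Lambda\eps_2=\tau/200 .
\]
So $|v(x)-\hat v(x,z)|<\tau/2$ with probability at least $0.98$, and in that case $\hat v$ determines $\theta_x$. By Lemmas \ref{lem:assouad} and \ref{lem:family}, the sample size is
\[
\Omega\left(\frac{K_1K_2}{\tau^2}\right)=\Omega\left(\frac1{\tau^3\tau'}\right)=\widetilde\Omega\left(\frac1{\eps_2^3\,w}\right).
\]
This completes the proof of Theorem \ref{thm:ece}. \qed

\end{document}
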